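# The Tree Geometry of Infinitely Deep and Wide Transformers with Invertible Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer with a continuum of layers and heads might be expected to compute each function in many unrelated ways. We prove that it does not, for attention-only mean-field Transformers with bounded weights. Call such a network *admissible* if its query matrices are uniformly invertible and its biases satisfy a non-cancellation condition, which is automatic for standard bias-free Attention.

Two admissible networks, of any widths and merely measurable in depth, compute the same function if and only if their layers differ by a change of speed and by backtracking. This holds for encoders and for causal decoders. The functions computed by admissible networks form a real tree.

For encoders, only one of the two networks needs to be admissible. Every bounded network that reproduces the outputs of a loop-free admissible teacher passes through all of the teacher's hidden states, in order. Consequently, empirical risk minimization with bounded weights and vanishing weight decay, on noiseless prompts from a law of full support, recovers the whole hidden computation from outputs alone. The results are qualitative and give no rates.

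## 1 Introduction

Barboni, Furuya, de Hoop and Peyré [1] describe an infinitely deep and wide Transformer by a distribution of heads at each depth. On a finite dataset, they show that gradient flow reaches zero risk when the tangent kernel is positive and the initial risk is small. This leaves open what a minimizer is. When the data suffice to determine the function, what do they determine about the computation?

For a neural ODE with arbitrary smooth vector fields, they determine almost nothing, since a diffeomorphism is the endpoint of many unrelated flows. We show that Attention behaves in the opposite way.

### 1.1 Previous Works

**Mean-Field Transformers.** Attention was formulated as an evolution of token distributions in [3, 4]. Training at infinite depth and width is studied in [5, 1, 6], and for ResNets in [2]. These works concern the value of the risk and do not describe the set of minimizers. The injectivity theorem of [1] uses cumulant generating functions to decide when heads separate contexts. We ask the dual, nonlinear question of whether contexts separate entire networks.

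**Identifiability at Finite Depth.** Fefferman [7] proved that generic deep sigmoidal networks are determined by their outputs. Henry, Marchetti and Kohn [8] treated unnormalized Attention and conjectured a softmax analogue. Konda proved generic identifiability for deep single-head softmax Attention [9] and for LLaMA-style decoders [10]. See also [11] for looped Attention and [12] for parameter extraction. Several of these results cover components that we omit, such as MLPs and normalization. They concern finitely many layers and heads. At infinite width the weights are not identifiable (Example 3), and at infinite depth there is no last layer to remove.

**Signatures of Paths.** Chen [13] and Hambly and Lyons [14] showed that iterated integrals determine a path up to backtracking; see also [15]. Theorem 2 is the analogue for the output of a Transformer. Only its easy direction follows from their work, because the output of a controlled equation does not directly supply all iterated integrals of the control. Recovery up to a finite order is studied in [16].

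### 1.2 Our Contributions

**Global Minimizers of Mean-Field Transformers (Section 2):** Theorem 1 shows that the outputs of a loop-free admissible teacher force its hidden states on every bounded student. The student may have any width and may use singular or low-rank heads. Theorem 2 classifies the admissible networks that compute a given function, with no regularity in depth. Theorem 3 deduces that regularized risk minimization recovers the hidden states. Corollary 1 shows that an arbitrarily small population risk does not imply that a minimizer is nearby.

**Injectivity Analysis of the Input-Output Map (Section 3):** Proposition 1 shows that, for invertible queries, agreement under the full or the causal mask implies agreement under every mask. Proposition 2 uses a distant query and very light tokens to read integrals of the hidden states from the output. The area formula then excludes cancellations between different depths.

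**Notations.** Norms on vectors, matrices and parameters are Euclidean, and $|E|$ is the Lebesgue measure of a set $E$. A *context* is a nonzero, finite, positive, compactly supported measure $\mu$ on $\mathbb R^d$. Attention does not depend on its total mass. We write $g_\mu(\xi)=\log\int e^{\xi\cdot y}\,d\mu(y)$. We often use that a compactly supported distribution is determined by its Laplace transform.

## 2 Global minimizers of mean-field models of Transformers

### 2.1 Mean-field models of Transformers

We use the model of [1], with heads $\theta=(Q,q,V)\in\Theta=\mathbb R^{d\times d}\times\mathbb R^d\times\mathbb R^{d\times d}$. A *network* of depth $T\ge0$ is a **compactly supported** measure $\rho=ds\otimes\rho_s$ on $[0,T]\times\Theta$, where each $\rho_s$ is a probability measure. Its layers are

$$\Phi_s[\mu](x)=\int V\,\nabla g_\mu(Qx+q)\,d\rho_s(\theta).$$

Its *hidden state* at depth $s$ is the map $\Lambda_s$ defined on prompts $(\mu,x)$ by

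$$\partial_s\Lambda_s(\mu,x)=\Phi_s[\mu(s)]\big(\Lambda_s(\mu,x)\big),\qquad \mu(s)=\Lambda_s(\mu,\cdot)_\#\mu,\qquad \Lambda_0(\mu,x)=x. \tag{1}$$

The network *computes* $\Lambda_T$. Networks can be concatenated. Reversing the order of the layers and the sign of $V$ gives the *inverse* network.

A *mask* is a nonnegative $n\times n$ matrix $W$ without zero rows. It defines the system

$$\dot x_i=\Phi_s\Big[\sum_jW_{ij}\delta_{x_j}\Big](x_i),\qquad 1\le i\le n. \tag{2}$$

The *encoder* has $W_{ij}=1$, and the *decoder* has $W_{ij}=\mathbf 1_{j\le i}$. The following standard facts are proved in Appendix A.

**Lemma 1.** 

1. *If $\mu$ is supported in $B(0,R)$, then $|\partial_s\Lambda_s(\mu,x)|\le CR$ for all $x\in\mathbb R^d$.*
2. *On bounded sets of tokens, $\Lambda$ is Lipschitz in $(s,\mu,x)$, with the $\mathcal W_1$ distance on normalized contexts.*
3. *The trajectories of (2) are real-analytic functions of $W$ and of the initial tokens, with values in $C([0,T])$.*
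4. *Among networks supported in a fixed compact set, narrow convergence implies uniform convergence of $\Lambda$ on bounded prompts.*

In particular, suppose two encoders agree on all finite sequences of tokens from a nonempty open set. By analyticity they agree on all sequences, and by density on all prompts. The first of these extensions also holds for decoders.

We attach two entire functions to each layer:

$$k_s(x,y)=\int e^{(Qx+q)\cdot y}\,Vy\,d\rho_s,\qquad K_s(x,y)=\int e^{Qx\cdot y}\,Vy\,d\rho_s .$$

The function $k_s(x,\cdot)$ is the Laplace transform of the distribution $f\mapsto\int V\nabla f(Qx+q)\,d\rho_s$. Hence $k_s$ determines $\Phi_s$ linearly. We call $\gamma_s=\int_0^sk_r\,dr$ the *layer path*.

With $A_s=\int V\,d\rho_s$, we have

$$\Phi_s\Big[\delta_o+\sum_j\varepsilon_j\delta_{y_j}\Big](x)=A_so+\int V\,\frac{\sum_jE_j\,(y_j-o)}{1+\sum_jE_j}\,d\rho_s,\qquad E_j=\varepsilon_je^{(Qx+q)\cdot(y_j-o)}. \tag{3}$$

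Let $X_s(\mu,x)=\Lambda_s(\mu,x)-\Lambda_s(\mu,0)$ denote the hidden state modulo a common translation of the tokens. Formula (3) gives

$$\partial_\varepsilon\big|_{\varepsilon=0}X_s(\delta_0+\varepsilon\delta_y,x)=\gamma_s(x,y)-\gamma_s(0,y). \tag{4}$$

**Definition 1.** A network is *admissible* if:

- **(A1)** its support contains no head with a singular matrix $Q$;
- **(A2)** for a.e. $s$, $K_s=0$ implies $k_s=0$.

It is *reduced* if $s\mapsto\Lambda_s$ is injective and $k_s\ne0$ for a.e. $s$.

Under (A1), $Q^{-1}$ is bounded on the support. For $y\neq0$, both $k_s(\cdot,y)$ and $K_s(\cdot,y)$ are then Laplace transforms of measures carried by the nonzero vectors $Q^\top y$. Therefore

$$\text{under (A1), if $k_s$ or $K_s$ does not depend on $x$, then it is zero.} \tag{5}$$

Every admissible network can be reduced, as the next lemma shows. It is also proved in Appendix A.

**Lemma 2.** *Suppose $\Lambda$ takes equal values at the two ends of each interval in a disjoint family. Setting $V=0$ on these intervals makes $\Lambda$ constant on them and leaves it unchanged elsewhere. Moreover, every admissible network computes the same function as some reduced admissible network.*

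### 2.2 Rigidity and classification

Primes denote the objects attached to a second network $\rho'$. Our first result is proved in Section 3.

**Theorem 1 (Rigidity of hidden states).** *Let $\rho$ be admissible and reduced, and let $\rho'$ be any network. Suppose their encoders agree on all finite sequences of tokens from a nonempty open set. Then there is a strictly increasing, left-continuous map $\sigma:[0,T]\to[0,T']$ with $\sigma(0)=0$ such that*

$$\Lambda'_{\sigma(s)}=\Lambda_s\qquad\text{for every }s\in[0,T].$$

*Moreover, $\gamma'_{\sigma(s)}(x,y)-\gamma_s(x,y)$ does not depend on $x$.*

The map $\sigma$ is the same for all prompts. By continuity, $\Lambda'$ takes equal values at the two ends of each jump of $\sigma$, and also at $\sigma(T)$ and $T'$. So the student can only change the teacher's speed and insert closed loops.

To describe these loops, recall that a *real tree* is a geodesic metric space in which every geodesic triangle is a tripod. A path is *tree-like* if it has the form $\psi\circ\phi$, where $\phi$ is a closed continuous path in a real tree and $\psi$ is continuous. Such a path cancels by backtracking. A path of bounded variation in $\mathbb R^n$ is tree-like if and only if all its iterated integrals vanish [14, 15]. For layer paths we use the topology of locally uniform convergence on $\mathbb C^{2d}$.

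Let $\operatorname{Len}(\rho)$ be the total variation of $\gamma$ in the norm

$$\|k\|=\sup_{x\in\mathbb R^d,\ y\in\mathbb R^d\setminus\{0\}}\frac{|k(x,iy)|}{|y|}.$$

It satisfies $\operatorname{Len}(\rho)\le\int|V|\,d\rho$. Let $\mathcal G$ be the group of functions computed by admissible networks. For $F,G\in\mathcal G$, let $\operatorname{dist}(F,G)$ be the infimum of the lengths of admissible networks which, applied after $F$, give $G$.

**Theorem 2 (Classification).** *For admissible networks $\rho$ and $\rho'$, the following are equivalent:*

1. *their encoders agree on all finite sequences from a nonempty open set;*
2. *their decoders agree on all finite sequences from a nonempty open set;*
3. *they agree on all sequences under every mask;*
4. *the layer path of $\rho$ followed by the inverse of $\rho'$ is tree-like.*

*Furthermore, $(\mathcal G,\operatorname{dist})$ is a real tree, whose geodesic segments are the paths of reduced admissible networks.*

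*Proof.* Apply Proposition 1 of Section 3 to $\rho$ followed by the inverse of $\rho'$. It shows that each of 1, 2 and 4 implies 3, which in turn implies 1 and 2. It also shows that $\gamma_T$ depends only on $\Lambda_T\in\mathcal G$.

Let $\rho$ be reduced, and let an admissible $\rho'$ compute the same function. Theorem 1 and the preceding remark give $\gamma'_{\sigma(s)}=\gamma_s$. Thus $\operatorname{Len}(\rho')\ge\operatorname{Len}(\rho)$. If $\rho'$ is also reduced, then $\sigma$ has no jumps and $\sigma(T)=T'$, so the two networks trace the same arc.

With Lemma 2, this shows that any $F,G\in\mathcal G$ are joined by a unique reduced arc $[F,G]$. Its length is $\operatorname{dist}(F,G)$, which is positive when $F\ne G$. Subnetworks of reduced networks are reduced, so $[F,G]$ is a geodesic.

By uniqueness and compactness, $[F,G]\cap[F,H]$ is a common initial arc $[F,M]$. The concatenation of $[G,M]$ and $[M,H]$ is injective, so it equals $[G,H]$. The three arcs therefore form a tripod. If $F$ lies on any geodesic from $G$ to $H$, its leg in this tripod has length zero, so $F\in[G,H]$. Hence there are no other geodesics, and $\mathcal G$ is a real tree.

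Finally, assume 1. The hidden states of $\rho$ followed by the inverse of $\rho'$ form a closed Lipschitz path $\phi$ in $\mathcal G$, whose image is a compact subtree. The layer path factors as $\psi\circ\phi$. Since $\phi$ is a quotient map onto its image, $\psi$ is continuous. This proves 4. ∎

### 2.3 Consequences for training

Let $S\subset\mathbb R^d$ be compact with nonempty interior. Draw prompts $(\mu^j,x^j)$ independently from a law of full support on $\mathcal P(S)\times S$. Given a teacher $\rho$ of depth $1$, define

$$\mathcal L_N(\rho')=\frac1{2N}\sum_{j=1}^N\big|\Lambda'_1(\mu^j,x^j)-\Lambda_1(\mu^j,x^j)\big|^2,\qquad \mathcal L=\mathbb E\,\mathcal L_N .$$

Let $\mathcal R$ be the set of all networks of depth $1$ with heads in a fixed closed ball centered at $0$. Write $\mathcal E_2(\rho')=\int|\theta|^2d\rho'$, and let $\|\cdot\|_S$ be the supremum norm on $\mathcal P(S)\times S$.

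**Theorem 3 (Recovery of the hidden computation).** *Let the teacher $\rho\in\mathcal R$ be admissible and reduced. Almost surely, the following hold for all sequences $\rho^N\in\mathcal R$, with hidden states $\Lambda^N$.*

1. *If $\mathcal L_N(\rho^N)\to0$, then $\sup_s\inf_r\|\Lambda^N_r-\Lambda_s\|_S\to0$.*
2. *If $\rho^N$ minimizes $\mathcal L_N+\lambda_N\mathcal E_2$ over $\mathcal R$, with $0<\lambda_N\to0$, then*
$$\inf_\tau\ \sup_r\|\Lambda^N_r-\Lambda_{\tau(r)}\|_S\to0,$$
*where $\tau$ ranges over continuous nondecreasing surjections of $[0,1]$.*

*Proof.* The set $\mathcal R$ is narrowly compact. By Lemma 1, the loss is jointly continuous in the network and the prompt. Hence $\mathcal L_N\to\mathcal L$ uniformly on $\mathcal R$, almost surely. It suffices to verify each conclusion exactly for every limit point $\rho'$ of $(\rho^N)$.

In the first case $\mathcal L(\rho')=0$. By full support, Theorem 1 applies and gives the claim.

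In the second case, every $\rho^*\in\mathcal R$ with $\mathcal L(\rho^*)=0$ satisfies
$$\mathcal L_N(\rho^N)+\lambda_N\mathcal E_2(\rho^N)\le\lambda_N\mathcal E_2(\rho^*).$$
So $\rho'$ has zero risk and minimizes $\mathcal E_2$ among zero-risk networks in $\mathcal R$. Take $\sigma$ from Theorem 1. By Lemma 2, setting $V=0$ on the jumps of $\sigma$ and on $(\sigma(1),1)$ preserves the function. Minimality forces $V$ to vanish there already. Thus $\Lambda'_r=\Lambda_{\tau(r)}$, where $\tau$ is the continuous generalized inverse of $\sigma$. ∎

The first part applies to any training method, including the gradient flow of [1], provided that it fits the data with weights bounded uniformly in $N$.

The local theorem of [1] finds a minimizer near an initialization of small risk. The next result shows that, for the population risk, such a minimizer need not exist even when the target is realizable.

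**Corollary 1.** *Let $d\ge2$ and $R,\delta>0$. There is a teacher with one head per layer such that every network with $V=0$ has $\mathcal L<\delta$, while every network with $\mathcal L=0$ satisfies $\int|V|\,d\rho'\ge R$.*

*Proof.* Take $Q=\mathrm{Id}$ and $q=0$. Let $V(s)$ be $R$ times the rotation of angle $2\pi ns$ on the first two coordinates, and zero on the others. As $n\to\infty$, these networks converge narrowly to one whose layers vanish. The first claim follows from Lemma 1.

A nontrivial closed piece of $\gamma$ makes whole turns around a circle. It encloses nonzero area, so it is not tree-like. By Theorem 2, the teacher is reduced.

Now consider the curve $s\mapsto\gamma_s(\pi\mathbf e_1,i\mathbf e_1)-\gamma_s(0,i\mathbf e_1)$, which has length $2R$. By Theorem 1, the corresponding curve of a zero-risk student visits its points in order. The student's curve has length at most $2\int|V|\,d\rho'$. ∎

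### 2.4 Examples

**Example 1 (Admissible networks).** Condition (A2) always holds when $q=0$. It also holds when each layer has at most countably many heads, with pairwise distinct $Q_h$. Indeed, the vectors $Q_h^\top y$ are distinct for a.e. $y$, so $K_s=0$ forces every $V_h=0$. An admissible network with a.e. nonzero layers is reduced whenever $\gamma$ is injective. This covers nonzero weight-tied admissible networks of any width.

**Example 2 (Invertibility cannot be dropped).** Let $d=2$ and $q=0$. Consider the layers with single heads $Q=V=\mathbf e_1\mathbf e_1^\top$ and $Q=V=\mathbf e_2\mathbf e_2^\top$. They act on separate coordinates, so their flows commute. The two orders give reduced networks with the same outputs and different hidden states.

**Example 3 (Weights are not determined).** Suppose the image of $V\rho_s$ under $\theta\mapsto(Q,q)$ has a smooth density whose rows are divergence-free in $q$. Integration by parts gives $\Phi_s=0$. At infinite width one can therefore hope to identify layers and hidden states, but not distributions of heads.

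## 3 Injectivity analysis of the input-output map

Throughout this section contexts are finitely supported. Identities extend to all contexts by Lemma 1.

### 3.1 Changing the mask

We expand around the context $\delta_0$, at which no token moves. Expansions indexed by trees are classical for differential equations; see [16] and its references. Repeating a token to create a small parameter also appears in [12].

**Proposition 1.** *Let $\rho$ satisfy (A1) and one of the following conditions:*

- *(a) $X_T=X_0$;*
- *(b) its decoder is the identity on all sequences;*
- *(c) $\gamma$ is tree-like.*

*Then $\rho$ is the identity under every mask. In particular, $\Lambda_T=\Lambda_0$ and $\gamma_T=0$.*

*Proof.* **Step 1: expansion in forests.** Fix $m\ge1$ and initial tokens $x_*=0,x_0,\dots,x_m$. Let each token $i$ attend to $*$ with weight $1$, and to $j\in\{1,\dots,m\}$ with weight $\varepsilon_{ij}$. For a map $p:\{1,\dots,m\}\to\{*,0,\dots,m\}$, set

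$$f_p(x_0,\dots,x_m)=\partial_{\varepsilon_{p(1)1}}\cdots\partial_{\varepsilon_{p(m)m}}\,x_0(T)\big|_{\varepsilon=0}.$$

When only these $m$ weights are nonzero, the tokens on a cycle of $p$ cannot influence token $0$. So $f_p=0$ unless $p$ is the parent map of a forest.

For a forest, $f_p$ is a finite sum of terms

$$\int P(x,\omega)\exp\Big(\sum_{j=1}^m\big(Q_j(\omega)x_{p(j)}+q_j(\omega)\big)\cdot x_j\Big)\,d\nu(\omega). \tag{6}$$

Here $\nu$ is a finite measure, $P$ is a polynomial in $x$ with bounded coefficients, and each $(Q_j,q_j)$ comes from the support of $\rho$.

This follows from (3) by induction on the number of derivatives. The mixed derivatives $h_i$ of the trajectories solve $\dot h_i=A_sh_*+\text{source}$. The source is a sum of products of lower-order derivatives with derivatives of the integral in (3) at rest. Each of the latter contributes one exponential for each weight in which it is differentiated, and otherwise only polynomial factors.

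**Step 2: separation of trees.** Suppose that a sum of terms (6) vanishes identically. Fix $i\ne j$ in $\{0,\dots,m\}$ with $j\ge1$. As a function of $x_j$, each term is the Laplace transform of a distribution carried by the points

$$Q_jx_{p(j)}+q_j+\sum_{l:\,p(l)=j}Q_l^\top x_l .$$

Let $|x_i|\to\infty$ with the remaining variables fixed. If $i$ and $j$ are not adjacent in the forest, these points stay bounded. If they are adjacent, exactly one summand contains $x_i$, and by (A1) the points tend to infinity uniformly.

The two groups of terms thus have disjoint supports for large $x_i$. Each group sums to zero for such $x_i$, and then identically by analyticity. Repeating this for all pairs separates the terms according to their undirected graph on $\{0,\dots,m\}$. If that graph is a spanning tree, it determines $p$, which is then rooted at $0$.

Under (a), take $\varepsilon_{ij}=\varepsilon_j$ and differentiate once in each $\varepsilon_j$. This gives

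$$\sum_pf_p(x_0,x_1,\dots,x_m)-\sum_pf_p(0,x_1,\dots,x_m)=0 .$$

The second sum consists of terms (6) for forests in which $0$ is isolated. Hence $f_p=0$ for every tree rooted at $0$.

Under (b), feed the decoder with $M$ zeros, then a subset of $x_m,\dots,x_1$ in this order, then $x_0$. The zeros do not move. Let $F(\varepsilon_0,\dots,\varepsilon_m)$ be the displacement of token $0$ when token $i$ has context $\delta_0+\sum_{j\ge i}\varepsilon_j\delta_{x_j}$. Then $F$ vanishes whenever $\varepsilon_0=1/M$ and every other $\varepsilon_j$ lies in $\{0,1/M\}$.

Take the mixed difference quotient and let $M\to\infty$. We obtain $\sum f_p=0$, the sum being over the maps with $0\le p(j)<j$. Every rooted tree has such a labelling, so again $f_p=0$ for every tree rooted at $0$.

**Step 3: arbitrary masks.** Given $W$, let token $i$ have context $\delta_0+\eta\sum_jW_{ij}\delta_{x_j}$, with the atom at $0$ held fixed. We show that $x_i(T)-x_i(0)$ has zero Taylor series at $\eta=0$.

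Assume (a) or (b), and fix $m\ge1$. Unfold the system into a tree of height $m$ whose root is a copy of $i$. Each copy of a token $i'$ above the last level has, for every $j$, $m$ children that are copies of $j$. It attends to them with weights $\eta_1W_{i'j},\dots,\eta_mW_{i'j}$. Every vertex also attends to $\delta_0$ with weight $1$. The trajectories depend only on $\eta=\sum_l\eta_l$.

The leaves are at rest, so they differ from the original trajectories by $O(\eta)$. Each level gains a further factor $\eta$, so the root differs from $x_i$ by $O(\eta^{m+1})$. Hence $\partial_\eta^mx_i(T)$ at $0$ equals the derivative $\partial_{\eta_1}\cdots\partial_{\eta_m}$ of the final position of the root.

This derivative is a linear combination of mixed derivatives in $m$ distinct edge weights. Such a derivative is zero unless the edges form a subtree containing the root. In that case it is a value of some $f_p$, which is zero by Step 2.

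Assume (c). Expanding the logarithm, the velocity of token $i$ is

$$\sum_{n\ge1}\frac{(-1)^{n-1}\eta^n}{n}\sum_{j_1,\dots,j_n}W_{ij_1}\cdots W_{ij_n}\,k_s(x_i,x_{j_1}+\dots+x_{j_n}).$$

Products of iterated integrals are linear combinations of iterated integrals. By induction, each Taylor coefficient of the displacement is therefore a combination of iterated integrals of finitely many paths $s\mapsto\partial^\alpha\gamma_s(x,y)$. Together these form a finite-dimensional tree-like path, so the coefficient vanishes [14, 15].

In every case, analyticity gives $x_i(T)=x_i(0)$ for all $\eta\ge0$. Letting $\eta\to\infty$ removes the atom at $0$. Finally, a token $x$ with the fixed context $\delta_0+\eta\delta_y$ is part of a masked system, and its displacement is $\eta\gamma_T(x,y)+O(\eta^2)$. Hence $\gamma_T=0$. ∎

Since $\Lambda_s$ is invertible on prompts, $X_s=X_{s'}$ means that the subnetwork on $[s,s']$ satisfies (a). Thus **$s\mapsto X_s$ is injective for every reduced admissible network.**

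### 3.2 Reading hidden states with a distant query

From now on the teacher is admissible and reduced, with depth interval $I$. The student is arbitrary, with depth interval $I'$. We work on the disjoint union $\mathbb I=I\sqcup I'$ and use $\rho,\Lambda,X,K$ for both networks. Integrals $\int_0^s$ start at the beginning of the interval containing $s$. The student may also be absent.

A *relation* is a step function $\zeta:\mathbb I\to\mathbb R^d$ such that

$$\int_{\mathbb I}\zeta(s)\cdot\partial_sX_s(\mu,z)\,ds=0\qquad\text{for all }(\mu,z).$$

If the two networks compute the same $X$, then $\zeta=\mathbf e_\alpha(\mathbf 1_I-\mathbf 1_{I'})$ is a relation for each $\alpha$.

By (A2), (5), analyticity and Fubini's theorem, we can fix $(u_0,y_0)$ such that the *clock*

$$c_s=\int_0^s\big(K_r(u_0,y_0)-K_r(0,y_0)\big)\,dr$$

satisfies $\dot c_s\ne0$ for a.e. $s\in I$. It is a Lipschitz path in $\mathbb R^d$ that does not depend on any prompt.

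**Proposition 2.** *Let $\zeta$ be a relation, and let $b_s=X_s(\mu,z)$ for some prompt. For every $u\in\mathbb R^d$ and every $\Psi\in C_c^\infty\big((\mathbb R^d\setminus\{0\})\times\mathbb R^2\big)$,*

$$\int\zeta(s)\cdot V\,\nabla_\xi\big[\Psi(\xi,\ \xi\cdot c_s,\ \xi\cdot b_s)\big]_{\xi=Qu}\,d\rho(s,\theta)=0 .$$

We add to the context some tokens so light that only a very distant query sees them. Varying their masses recovers a distribution of scores from the outcome of a maximization, as in random utility models [17].

*Proof.* For $\chi\in C_c^\infty(\mathbb R^d\setminus\{0\})$, $m\ge0$ and continuous paths $b^j:\mathbb I\to\mathbb R^d$, define

$$M(b^1,\dots,b^m)=\int\zeta\cdot V\Big[\nabla\chi(\xi)\prod_j\xi\cdot b^j+\chi(\xi)\sum_jb^j\prod_{l\ne j}\xi\cdot b^l\Big]_{\xi=Qu}d\rho .$$

This form is multilinear and continuous for uniform convergence. It also makes sense for bounded functions $b^j$ of $(s,\theta)$. Let $\mathcal B_\mu$ be the linear span of the paths $X_\cdot(\mu,z)$, $z\in\mathbb R^d$.

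**Step 1: the limit of a distant query.** Fix the weights of $\mu=\sum_iw_i\delta_{x_i}$. At each depth the map $(x_i)\mapsto(x_i(s))$ is a diffeomorphism. By Fubini's theorem, for a.e. $((x_i),u)$ the scores $Qu\cdot x_i(s)$ are distinct for $\rho$-a.e. $(s,\theta)$ with $Q\ne0$. Assume this for now.

Let $Y(s,\theta)$ be the token of highest score, and take $Y=x_1(s)$ if $Q=0$. Put

$$\beta_z=\Lambda_s(\mu,z)-Y,\qquad a_z=Qu\cdot\beta_z .$$

Given $z_1,\dots,z_m$ and $t\in(0,\infty)^m$, let $\mu_\lambda=\mu+\sum_je^{-\lambda t_j}\delta_{z_j}$. As $\lambda\to\infty$, the trajectories of the $x_i$ and $z_j$ converge uniformly to their trajectories in the context $\mu$. By Lemma 1, the query $\lambda u$ stays within a bounded distance of its starting point.

After division by $\lambda$, the logits of this query converge to $Qu\cdot x_i(s)$ and $Qu\cdot\Lambda_s(\mu,z_j)-t_j$. For a.e. $t$, almost every head with $Q\ne0$ therefore selects a single token in the limit. A head with $Q=0$ has the same limit for $\mu_\lambda$ as for $\mu$.

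Since $\zeta$ is a relation, $O(\mu)=\int\zeta\cdot\partial_s\Lambda_s(\mu,x)\,ds$ does not depend on $x$. Taking $x=0$ shows that $O(\mu_\lambda)-O(\mu)\to0$. Taking $x=\lambda u$ and using dominated convergence gives

$$\int\zeta\cdot V\sum_j\partial_j\phi(a_{z_1},\dots,a_{z_m})\,\beta_{z_j}\,d\rho=0 \tag{7}$$

for a.e. $t$, where $\phi(a)=\phi_t(a)=\max(0,a_1-t_1,\dots,a_m-t_m)$.

Let $D=\sum_j\partial_{t_j}$. Then $D\phi_t(a)=\prod_j\mathbf 1_{t_j>a_j}-1$, so $\partial_{t_1}\cdots\partial_{t_m}D\phi_t(a)=\delta_a$ as distributions in $t$. Every $\phi\in C_c^\infty((0,\infty)^m)$ can thus be written

$$\phi(a)=(-1)^{m+1}\int\phi_t(a)\,(\partial_1\cdots\partial_mD\phi)(t)\,dt .$$

Consequently (7) holds for all such $\phi$.

**Step 2: $M$ vanishes on $\mathcal B_\mu$.** By a partition of unity, assume there is a basis $v_1,\dots,v_d$ with $\xi\cdot v_i>0$ on $\operatorname{supp}\chi$. Write $\chi(\xi)=\tilde\chi(\xi\cdot v_1,\dots,\xi\cdot v_d)$.

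Displacements in the context $\mu$ are bounded uniformly in the starting point. So if $z_1,\dots,z_m$ lie in the unit ball around a large multiple of $v_1$, all $a_{z_j}$ stay in a compact subset of $(0,\infty)$ when $Qu\in\operatorname{supp}\chi$. Choose $P\in C_c^\infty((0,\infty)^m)$ equal to $a_1\cdots a_m$ near these values.

Apply (7) to the tokens $Rv_1,\dots,Rv_d,z_1,\dots,z_m$ and the function $\phi(a',a)=\tilde\chi(a'/R)P(a)$. Since $\beta_{Rv_i}/R\to v_i$ uniformly, letting $R\to\infty$ gives

$$M(\beta_{z_1},\dots,\beta_{z_m})=0 .$$

By analyticity this holds for all $z_j\in\mathbb R^d$. As $\beta_z-\beta_0=X_s(\mu,z)$, multilinearity shows that $M$ vanishes on $\mathcal B_\mu$. This last identity is continuous in $((x_i),u)$, so the restriction made in Step 1 can be dropped.

**Step 3: adding the clock.** Call a linear space $\mathcal C$ of paths *usable* if all the forms $M$ vanish on $\mathcal B_\mu+\mathcal C$ for every $\mu$. The constant paths form a usable space, because $X_\cdot(\mu,Rv)/R\to v$.

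Let $\mathcal C$ be usable and contain the constants. Take $u'=\pm u_0$, and take $t>0$ with $\rho(Qu'\cdot y_0=t)=0$. We claim that $\mathcal C$ remains usable after adjoining

$$c^{u',t}_s=\int_0^s\!\!\int\mathbf 1_{\{Qu'\cdot y_0>t\}}\,Vy_0\,d\rho_r\,dr .$$

Put $\mu_\lambda=\mu+e^{-\lambda Rt}\delta_{Ry_0}$, and consider

$$c^{\lambda,R}=R^{-1}\big(X_\cdot(\mu_\lambda,\lambda u')-\lambda u'\big)\in\mathcal B_{\mu_\lambda}+\mathcal C .$$

As $\lambda\to\infty$, the rescaled logit of the new token tends to $R(Qu'\cdot y_0-t)+O(1)$, and its position tends to $Ry_0+O(1)$. The limiting logits and positions of the old tokens are $O(1)$. These bounds are uniform in $R$, so

$$\limsup_{\lambda\to\infty}\|c^{\lambda,R}-c^{u',t}\|_\infty\le\frac CR+C\,\rho\big(|Qu'\cdot y_0-t|\le C/R\big).$$

The right side tends to $0$ as $R\to\infty$. Also $X_\cdot(\mu_\lambda,z)\to X_\cdot(\mu,z)$ for each fixed $z$. Continuity of $M$ proves the claim.

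On a bounded interval, $e^a-1$ is a uniform limit of linear combinations of the functions $\mathbf 1_{\{\pm a>t\}}$ with such thresholds $t$. Hence $\mathbb Rc$ is usable.

We have proved the proposition for $\Psi(\xi,\ell,\ell')=\chi(\xi)\,\ell^{\,n}\ell'^{\,n'}$. The general case follows by polynomial approximation in $C^1$ on compact sets. ∎

### 3.3 Independence of hidden states

Averaging over $u$ turns the teacher's contribution into a density. Fix a countable family of functions $\varphi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ such that no nonzero continuous function is orthogonal to all of them. For $s\in I$, set

$$\Delta^\varphi_s(\xi)=-\int VQ^{-\top}\nabla\varphi(Q^{-1}\xi)\,|\det Q|^{-1}\,d\rho_s .$$

By (A1), this function is bounded with compact support. Integration by parts gives, for every smooth $f$,

$$\iint\varphi(u)\,V\nabla f(Qu)\,d\rho_s\,du=\int\Delta_s^\varphi(\xi)f(\xi)\,d\xi .$$

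In particular,

$$\int\varphi(u)K_s(u,y)\,du=\int\Delta^\varphi_s(\xi)\,e^{\xi\cdot y}\,d\xi . \tag{8}$$

We use the one-dimensional area formula [18]. If $\kappa$ is Lipschitz on a compact interval, then almost every level set is finite and avoids any prescribed null set. If also $\dot\kappa\ne0$ a.e., then for integrable $f$,

$$\int f(s)\,ds=\int\sum_{\kappa(s)=\ell}\frac{f(s)}{|\dot\kappa(s)|}\,d\ell .$$

Define

$$Z(\xi,\ell)=\{s\in\mathbb I:\xi\cdot c_s=\ell\},\qquad w^\varphi(s,\xi)=\frac{\Delta^\varphi_s(\xi)}{|\xi\cdot\dot c_s|}\quad(s\in I).$$

We have $\xi\cdot\dot c_s\ne0$ for a.e. $(s,\xi)\in I\times\mathbb R^d$. So a null set of pairs $(\xi,\ell)$ has a null preimage in $I\times\mathbb R^d$.

Write $s\sim_\xi s'$ when $\xi\cdot X_s=\xi\cdot X_{s'}$ on all prompts.

**Lemma 3.** *Let $\zeta$ be a relation. For a.e. $(\xi,\ell)$, every $\sim_\xi$-class $C$ of the finite set $Z(\xi,\ell)$ that is contained in $I$ satisfies*

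$$\sum_{s\in C}\zeta(s)\cdot w^\varphi(s,\xi)=0\qquad\text{for all }\varphi .$$

*Proof.* Fix $b_s=X_s(\mu,z)$, and let $\Pi(s,\xi)=(\xi,\xi\cdot c_s,\xi\cdot b_s)$. The set $\Sigma=\Pi(I'\times\mathbb R^d)$ is closed. If $\Psi$ is supported outside $\Sigma$, the student contributes nothing in Proposition 2.

Average that proposition against $\varphi(u)$. It shows that the image under $\Pi$ of the measure $\zeta(s)\cdot\Delta^\varphi_s(\xi)\,ds\,d\xi$ on $I\times\mathbb R^d$ vanishes outside $\Sigma$. By the area formula, its slice above $(\xi,\ell)$ is

$$\sum_{s\in Z(\xi,\ell)\cap I}\zeta(s)\cdot w^\varphi(s,\xi)\ \delta_{\xi\cdot b_s}.$$

For a.e. $(\xi,\ell)$, this slice is therefore carried by $\{\xi\cdot b_r:r\in Z(\xi,\ell)\cap I'\}$. We can arrange this simultaneously for all $\varphi$ and all prompts with rational weights and coordinates.

Fix such a pair $(\xi,\ell)$. Each inequivalent pair in $Z(\xi,\ell)$ is separated by some prompt. By splitting atoms, we may assume that these finitely many prompts all have $n$ atoms. The differences $\xi\cdot(X_s-X_{s'})$ are then nonzero analytic functions on the connected set $(0,\infty)^n\times\mathbb R^{dn}\times\mathbb R^d$. One rational prompt thus separates all these pairs. For that prompt, the sum over $C$ is the mass of the slice at a point that no student depth attains, so it is zero. ∎

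**Proposition 3.** *For a.e. $(s,\xi)\in I\times\mathbb R^d$, no other $s'\in I$ satisfies $s'\sim_\xi s$. Consequently, every relation $\zeta$ of the teacher alone satisfies $\zeta(s)\cdot K_s=0$ for a.e. $s$.*

*Proof.* Omit the student. For fixed $(\xi,\ell)$, consider the countably many vectors

$$\sum_{s\in Z(\xi,\ell)\cap J}w^\varphi(s,\xi),\qquad J\text{ an interval with rational endpoints}. \tag{9}$$

By Fubini's theorem, there is a set $G\subset\mathbb R^d$ of full measure with the following property. If $v\in G$, then for a.e. $(\xi,\ell)$, $v$ is orthogonal to none of the nonzero vectors (9).

Let $v\in G$, and suppose $s\sim_vs'$ with $s<s'$. Then $v\mathbf 1_{[s,s']}$ is a relation. Summing Lemma 3 over the classes gives

$$v\cdot\sum_{r\in Z(\xi,\ell)\cap[s,s']}w^\varphi(r,\xi)=0\qquad\text{for a.e. }(\xi,\ell).$$

Since $Z(\xi,\ell)$ is finite, the sum is one of the vectors (9). It is therefore zero. Integrating in $\ell$ gives $\int_s^{s'}\Delta_r^\varphi\,dr=0$, and (8) gives $\int_s^{s'}K_r\,dr=0$. We have shown that

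$$v\in G\ \text{ and }\ s\sim_vs'\quad\Longrightarrow\quad c_s=c_{s'} .$$

For a.e. $s$, the set $\{s':c_{s'}=c_s\}$ is finite by the area formula, and it does not depend on $v$. Each of its points $s'\neq s$ has $X_{s'}\ne X_s$, so $s'\sim_vs$ only for $v$ in a proper subspace. This proves the first assertion.

The classes in Lemma 3 are thus singletons almost everywhere. Hence $\zeta(s)\cdot\Delta_s^\varphi(\xi)=0$ for a.e. $(s,\xi)$, and (8) gives the second assertion. ∎

### 3.4 Proof of Theorem 1

We restore primes for the student. The case $T=0$ is trivial.

**Step 1: the student reaches every $X_s$.** This step uses only that $X_T=X'_{T'}$. Fix a nondegenerate closed interval $J\subset I$, and define the closed sets

$$R_\xi=\{r\in I':r\sim_\xi s\text{ for some }s\in J\}.$$

Apply Lemma 3 to the relations $\mathbf e_\alpha(\mathbf 1_I-\mathbf 1_{I'})$, and use Proposition 3. For a.e. $(s,\xi)$ at which some $\Delta_s^\varphi(\xi)$ is nonzero, the class of $s$ must contain a student depth. That is, there is $r\in I'$ with $r\sim_\xi s$ and $\xi\cdot c_r=\xi\cdot c_s$.

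By (8), these pairs have positive measure in $J\times\mathbb R^d$. So for $\xi$ in a set of positive measure, the Lipschitz function $\xi\cdot c$ maps $R_\xi$ onto a set of positive measure. For such $\xi$ we have $|R_\xi|>0$.

It remains to match all directions at a single student depth. Let $\mathcal N$ be the set of $v$ for which $v\cdot K_s=0$ on a set of teacher depths of positive measure. Since $K_s\ne0$ a.e., $\mathcal N$ is a cone of measure zero.

Draw independent standard Gaussian vectors $\xi_1,\xi_2,\dots$ Almost surely, any $d+1$ of them satisfy a linear relation $\sum\alpha_i\xi_i=0$ with all $\alpha_i\neq0$, unique once the first coefficient is set to $1$. Each nonempty proper partial sum is nonzero and has a rotation-invariant law. Almost surely, all these partial sums therefore lie outside $\mathcal N$.

Also $\sum_i|R_{\xi_i}|=\infty$ almost surely, so some $r\in I'$ belongs to $d+1$ of the sets $R_{\xi_i}$. For these indices, choose $s_i\in J$ with $\xi_i\cdot X_{s_i}=\xi_i\cdot X'_r$. Then

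$$\sum_i\alpha_i\xi_i\cdot(X_{s_i}-X_0)=\Big(\sum_i\alpha_i\xi_i\Big)\cdot(X'_r-X_0)=0 .$$

So $\zeta=\sum_i\alpha_i\xi_i\mathbf 1_{[0,s_i]}$ is a relation of the teacher alone. If the $s_i$ were not all equal, $\zeta$ would equal a nonempty proper partial sum on some interval. That contradicts Proposition 3.

Hence all $s_i$ equal one $s\in J$. Since the $\xi_i$ span $\mathbb R^d$, we get $X_s=X'_r$. The set of teacher depths matched in this way is therefore dense. It is closed by compactness of $I'$, so it is all of $I$.

**Step 2: order.** Set $\sigma(s)=\min\{r:X'_r=X_s\}$. Step 1, applied to the subnetworks on $[0,s]$ and $[0,\sigma(s)]$, shows that $\sigma$ is nondecreasing. It is strictly increasing because $X$ is injective. By continuity $X'_{\sigma(s-)}=X_s$, so minimality makes $\sigma$ left-continuous.

By (4), $\gamma'_{\sigma(s)}-\gamma_s$ does not depend on $x$. Uniqueness of the Laplace transform then shows that, for every $\mu$,

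$$\int_0^{\sigma(s)}\Phi'_r[\mu](x)\,dr-\int_0^s\Phi_r[\mu](x)\,dr\quad\text{does not depend on }x. \tag{10}$$

**Step 3: removing the translation.** Almost every $s$ has the following three properties: $k_s\ne0$, $\sigma$ has a finite derivative at $s$, and $h^{-1}\int_s^{s+h}\rho_r\,dr\to\rho_s$ narrowly. Fix such an $s$. The vector

$$\omega(\mu)=\Lambda'_{\sigma(s)}(\mu,z)-\Lambda_s(\mu,z)$$

does not depend on $z$. We show that it is zero.

Write $x=\Lambda_s(\mu,z)$. Between $s$ and $s+h$, the teacher moves this token by

$$\int_s^{s+h}\Phi_r[\mu(s)](x)\,dr+O(h^2).$$

Translating a context changes a layer only by a constant vector. So by (10), between $\sigma(s)$ and $\sigma(s+h)$ the student moves the token by

$$\int_s^{s+h}\Phi_r[\mu(s)]\big(x+\omega(\mu)\big)\,dr+O(h^2),$$

up to a vector independent of $z$. The two displacements themselves differ by a vector independent of $z$.

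Divide by $h$ and let $h\to0$. We find that $\Phi_s[\mu(s)](x+\omega(\mu))-\Phi_s[\mu(s)](x)$ is constant in $x$. The layer is a bounded function of $x$, so the constant is zero. Thus $\omega(\mu)$ is a period of $\Phi_s[\mu(s)]$.

Suppose that $\omega(\nu)\ne0$ for some $\nu$, and put $H=\int k_s(\cdot,y)\,d\nu(y)$. We may assume that $\partial_vH\not\equiv0$ for every $v\ne0$, for the following reason.

The function $k_s(\cdot,y)$ is the Laplace transform of the image $m_y$ of $e^{q\cdot y}Vy\,\rho_s$ under $\theta\mapsto Q^\top y$. Suppose $\partial_vH\equiv0$ with $v\neq0$. For a.e. $y$, the measure $m_y$ is nonzero and, by (A1), does not charge $v^\perp$. For large $y$, its support is disjoint from those associated with the atoms of $\nu$. Adding a sufficiently light atom at such a $y$ keeps $\omega\neq0$ and strictly reduces the space $\{v:\partial_vH\equiv0\}$. At most $d$ additions are needed.

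Now let $\mu_\varepsilon=\delta_0+\varepsilon\nu$. The function $\varepsilon\mapsto\omega(\mu_\varepsilon)$ is analytic on $[0,\infty)$, vanishes at $0$, and tends to $\omega(\nu)\ne0$ at infinity. So it is nonzero for small $\varepsilon>0$. Along a sequence $\varepsilon\to0$, its direction converges to a unit vector $v$.

By (3), $\varepsilon^{-1}D_x\Phi_s[\mu_\varepsilon(s)]\to DH$ locally uniformly. Since $\omega(\mu_\varepsilon)$ is a period that tends to zero, we obtain $\partial_vH\equiv0$. This is a contradiction.

Hence $\Lambda'_{\sigma(s)}=\Lambda_s$ for a.e. $s$. Left-continuity extends this to all $s>0$, and the case $s=0$ is immediate. ∎

## 4 Conclusion

For admissible mean-field Transformers, the output determines the path of hidden states up to speed and backtracking, whatever the width and however irregular the dependence on depth. A bounded student that reproduces an admissible encoder must therefore reproduce its reduced computation, and weight decay removes the remaining loops.

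We have not proved that gradient flow finds such a student. Our arguments use analytic continuation and arbitrarily long contexts, so they give no rate of recovery. They do not cover MLP blocks or normalization layers. Example 2 shows that a classification for singular queries must include further relations. We do not know whether (A2) is necessary.

## References

[1] R. Barboni, T. Furuya, M. V. de Hoop, G. Peyré. Training infinitely deep and wide Transformers. arXiv:2605.17660, 2026.

[2] R. Barboni, G. Peyré, F.-X. Vialard. Understanding the training of infinitely deep and wide ResNets with conditional optimal transport. arXiv:2403.12887, 2024.

[3] M. Sander, P. Ablin, M. Blondel, G. Peyré. Sinkformers: Transformers with doubly stochastic attention. AISTATS, 2022.

[4] B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet. The emergence of clusters in self-attention dynamics. NeurIPS, 2023.

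[5] C. Gao, Y. Cao, Z. Li, Y. He, M. Wang, H. Liu, J. Klusowski, J. Fan. Global convergence in training large-scale Transformers. NeurIPS, 2024.

[6] M. Herty, H. Liu. A mean-field theory of Transformers: well-posedness of the coupled data–parameter dynamics and global convergence of training. arXiv:2608.25055, 2026.

[7] C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10, 1994.

[8] N. Henry, G. L. Marchetti, K. Kohn. Geometry of lightning self-attention: identifiability and dimension. ICLR, 2025.

[9] P. V. Konda. The identifiability and observability of deep normalized attention. arXiv:2610.09620, 2026.

[10] P. V. Konda. Identifiability of LLaMA-style decoders. arXiv:2612.02679, 2026.

[11] Equivariance and minimum head counts in looped self-attention. arXiv:2612.43344.

[12] Full parameter extraction on multilayer Transformers with discrete token-ID inputs. arXiv:2612.30743.

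[13] K.-T. Chen. Integration of paths: a faithful representation of paths by noncommutative formal power series. *Trans. Amer. Math. Soc.* 89, 1958.

[14] B. Hambly, T. Lyons. Uniqueness for the signature of a path of bounded variation and the reduced path group. *Ann. of Math.* 171, 2010.

[15] H. Boedihardjo, X. Geng, T. Lyons, D. Yang. The signature of a rough path: uniqueness. *Adv. Math.* 293, 2016.

[16] M. Glückstad, N. Muça Cirone, J. Teichmann. Signature reconstruction from randomized signatures. arXiv:2502.03163, 2025.

[17] D. McFadden. Econometric models of probabilistic choice. In *Structural Analysis of Discrete Data with Econometric Applications*, MIT Press, 1981.

[18] L. C. Evans, R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

## Appendix A. Proofs of Section 2.1

### A.1 Proof of Lemma 1

Existence and uniqueness for (1) are proved in [1]. The vector $\nabla g_\mu(\xi)$ lies in the convex hull of $\operatorname{supp}\mu$. Grönwall's lemma therefore bounds the support of $\mu(s)$ by $CR$, which gives item 1.

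For bounded tokens and heads, the softmax denominators are bounded below. The layers are then uniformly Lipschitz in the token and in the normalized context. Grönwall's lemma gives item 2.

Near any real trajectory of (2), the denominators remain nonzero in a complex neighborhood of the tokens and of $W$, uniformly in $s$. The vector field is bounded and holomorphic there. Picard iteration on finitely many short intervals gives item 3.

For item 4, the hidden states are equicontinuous by item 2. Any uniform limit solves the integral form of (1) for the limiting network, because the integrands converge uniformly and each set $\{s\}\times\Theta$ has measure zero. Uniqueness identifies the limit. ∎

### A.2 Proof of Lemma 2

The velocity of every token integrates to zero over each of the given intervals. The path that is frozen on these intervals, and unchanged elsewhere, therefore solves the integral equation of the modified network. This proves the first assertion.

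For the second, consider the closed sets $A\subset[0,T]$ that contain $0$ and $T$ and for which $\Lambda$ takes equal values at the ends of each complementary interval. By compactness and continuity, this property passes to intersections of chains. Zorn's lemma gives a minimal such set $A$. Set $V=0$ outside $A$.

The resulting path takes each of its values on an interval, possibly a single point. Otherwise there would be $a<a'$ in $A$ with $\Lambda_a=\Lambda_{a'}$ and $A\cap(a,a')\ne\emptyset$. Removing $(a,a')$ would then contradict minimality.

By (4) and (5), $k_s=0$ a.e. on every interval where the path is constant. Delete all layers with $k_s=0$, and use $|\{r\le s:k_r\ne0\}|$ as the new depth variable. This change of variable preserves admissibility and the computed function, and the resulting network is reduced. ∎
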